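# Each Affine Edge Costs One Bit in Causal Discovery from Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature scores identify a semiparametric generalized linear model (GLM) DAG when every edge is nonlinear (Song et al., 2026). We determine the worst-case cost of exempting $k$ edges from this assumption. The DAGs that represent a given distribution satisfy the Kraft inequality $\sum_G 2^{-a(G)}\le 1$, where $a(G)$ counts affine edges. Hence at most $2^k$ of them have at most $k$ affine edges. Our main construction attains this bound with arbitrary content. Any $2^k$ DAGs on $n$ nodes are the induced subgraphs of a complete equivalence class whose members have exactly $k$ affine edges, using only $4k+O(\log n)$ additional ternary nodes. Equivalence classes therefore need exponentially many bits to describe, which rules out an analogue of the essential graph. The construction also shows that an *identifiable* DAG with $k$ affine edges can require $\Omega(2^k)$ exact tests of bounded algebraic degree, including curvature and conditional-independence tests. A randomized sink-removal algorithm matches this bound up to a factor cubic in the number of nodes.

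## 1 Introduction

The conditional family of a count variable is seldom known in advance. Song et al. (2026) showed that causal discovery can do without it. In their semiparametric GLM DAGs, each node follows an unspecified natural exponential family. The conditional curvature score (CCS) finds sinks, and the off-diagonal curvature score (OCS) finds parents.

Their guarantee requires each canonical parameter to be nonlinear in each parent. For two nodes they prove, under a regularity condition, that this is necessary. For larger graphs, one affine edge already places a model outside their identifiability theorem. One might hope that such an edge leaves only its own neighborhood undetermined, or that the undetermined part can be displayed in a partially directed graph. One might also hope that polynomially many curvature tests suffice whenever the DAG remains identifiable.

We show that all three extensions are false, and we give the guarantees that hold in their place. Like the original theorem, these guarantees do not assume faithfulness. We prove three results.

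- **A Kraft inequality for equivalent DAGs.** Two different representations of one distribution orient some edge oppositely, and that edge is affine in both. The identifiability theorem of Song et al. is the case of no affine edges.

- **Universality of equivalence classes.** With $k$ affine edges, the equivalent DAGs can display any $2^k$ prescribed structures on nodes that touch no affine edge. With one affine edge, they can already reverse all ancestral relations between two halves of a graph of in-degree two.

- **The complexity of DAG recovery.** Recovering an identifiable $d$-node DAG with $k$ affine edges takes $O(2^kd^3)$ curvature tests. Every adaptive randomized method needs $\Omega(2^k)$ tests already at $d=4k+3$.

## 2 Background

### 2.1 Related Work

**Score-based and count-DAG identifiability.** Rolland et al. (2022) identify sinks of nonlinear Gaussian additive noise models by constant curvature. Song et al. (2026, Theorem 8 and Corollary 9) extend this to nonlinear semiparametric GLM DAGs. Bodik and Chavez-Demoulin (2025) and Mishra and Mitra (2026) study identifiability with specified families. Deng et al. (2026) estimate the sparsest representations of GLM DAGs with specified families and linear canonical parameters.

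**Equivalence classes.** A Markov equivalence class is encoded by one partially directed graph, its essential graph (Verma and Pearl, 1990; Andersson et al., 1997). The closest work to ours is Rothenhäusler et al. (2018), on additive Gaussian models with both linear and nonlinear edges. Under faithfulness, their classes are encoded by a partially directed graph and connected by reversals of covered linear edges. Without faithfulness, nonlinear edges can be reversed, but the valid causal orders are still exactly those satisfying a set of pairwise constraints (their Theorem 2.4). Corollary 8 shows that no description of polynomial size extends to semiparametric GLM DAGs.

**Lower bounds.** Chickering et al. (2004) prove NP-hardness of Bayesian network learning with an independence oracle. Franquesa Monés et al. (2026) prove exponential lower bounds on the number of conditional-independence tests needed to find a Markov equivalence class. Our bound concerns a uniquely identifiable DAG and allows every algebraic test of bounded degree, including those that solve the nonlinear case efficiently.

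**Borrowed ideas.** That two exponential-family conditionals force a bilinear interaction is classical (Besag, 1974; Arnold and Strauss, 1991). Our counting step is the disjoint-events proof of the inequality of Kraft (1949). The construction uses a one-time pad (Shannon, 1949) and context-specific independence (Boutilier et al., 1996). The lower bound uses the averaging principle of Yao (1977).

### 2.2 Notation

Let $P$ be a distribution on coordinates $V=[d]$, with density $p$ and marginals $P_R,p_R$. Each support is an interval or a set of at least three consecutive integers. We keep the regularity conditions of Song et al. In particular, the factors below are positive and continuous on the support interiors, where all identities are understood. For a count coordinate, $\mathcal D_j$ is the forward difference. *Ternary* nodes take values in $\{-1,0,1\}$; shifting them to $\{0,1,2\}$ changes nothing.

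A DAG $G$ is a *representation* of $P$ if $p=\prod_j p_j$ with

$$
p_j(x_j\mid x_{\mathrm{Pa}_G(j)})=b_j(x_j)\exp\{x_j\eta_j(x_{\mathrm{Pa}_G(j)})-A_j(\eta_j(x_{\mathrm{Pa}_G(j)}))\}, \tag{1}
$$

where the canonical parameter $\eta_j$ depends nontrivially on every parent. The base function $b_j$ is arbitrary, and sources have $\eta_j=0$. The *equivalence class* $\mathcal G(P)$ is the set of all representations. We call $G$ *identifiable* if $\mathcal G(P)=\{G\}$. Deleting a sink from a representation gives a representation of the remaining marginal, with the same factors.

## 3 Affine Edges and Sink Candidates

**Definition 1 (Affine edge).** An edge $i\to j$ of a representation is *affine* if $\eta_j$ is affine in $x_i$ for all values of the other parents. Its slope may depend on those values. The number of affine edges is $a(G)$.

The nonlinear class of Song et al. is exactly the case $a(G)=0$.

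**Definition 2 (Sink candidate).** A node $i\in R$ is a *candidate* in $R$ if $p_R$ is the product of a function free of $x_i$ and a conditional density of $x_i$ of the form (1). Let $N_R(i)$ be the coordinates on which its canonical parameter depends. Let $L_R(i)\subseteq N_R(i)$ be those in which it is affine.

For counts, summing differences in $x_i$ shows that $i$ is a candidate exactly when $\mathcal D_j\mathcal D_i^2\log p_R\equiv0$ for all $j\ne i$. This is the zero-CCS condition. For a candidate,

$$
j\in N_R(i)\iff \mathcal D_j\mathcal D_i\log p_R\not\equiv0,
$$

and such a $j$ lies in $L_R(i)$ exactly when $\mathcal D_j^2\mathcal D_i\log p_R\equiv0$.

Every sink is a candidate. The converse can fail in only one way.

**Lemma 3 (Candidate dichotomy).** *Let $G$ represent $P_R$, and let $i$ be a candidate in $R$. Then either*

1. *$i$ is a sink of $G$ with parent set $N_R(i)$, or*
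2. *$G$ has an affine edge $i\to j$ with $j\in L_R(i)$.*

## 4 Equivalence Classes and DAG Identifiability

### 4.1 A Kraft Inequality

**Theorem 4 (One bit per affine edge).** *For any distinct $G,G'\in\mathcal G(P)$, there are nodes $i,j$ such that $i\to j$ is affine in $G$ and $j\to i$ is affine in $G'$. Consequently,*

$$
\sum_{G\in\mathcal G(P)}2^{-a(G)}\le1. \tag{2}
$$

The theorem covers continuous, count and mixed data. If $a(G)=0$, it gives $\mathcal G(P)=\{G\}$, even when competitors may have affine edges.

Inequality (2) limits the number of competitors with few affine edges. It does not limit how much they differ.

**Proposition 5 (One affine edge has global effects).** *Put $x_0=y_0=0$, and on $\mathbb N_0^{2n}$ let*

$$
p(x,y)\propto e^{-x_ny_n}\prod_{i=1}^n\mathrm{Poi}(x_i;1+x_{i-1})\,\mathrm{Poi}(y_i;1+y_{i-1}).
$$

*Then $\mathcal G(P)=\{G,G'\}$, and each DAG has one affine edge and in-degree at most two. In $G$, every $X_i$ is an ancestor of every $Y_j$, and intervening on $X_n$ changes the mean of every $Y_j$. In $G'$, the roles of $X$ and $Y$ are exchanged.*

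Removing $Y_n$ makes $Y_{n-1}$ a candidate, removing that node does the same for $Y_{n-2}$, and so on. One choice at the affine edge thus determines which whole chain is downstream.

### 4.2 Universality

Our main construction shows that the alternatives can be chosen freely.

**Theorem 6 (Universality).** *Let $k\ge1$ and $n\ge2$. Let $b_1,\dots,b_n$ be positive mass functions on finite count supports. For each $c\in\{0,1\}^k$, let $H_c$ be any directed graph without self-loops on nodes $Z_1,\dots,Z_n$. There is a strictly positive distribution $P$ on these nodes and $4k+\lceil\log_2(n(n-1))\rceil$ further ternary nodes such that*

$$
\mathcal G(P)=\{G_c: H_c\text{ is acyclic}\}.
$$

*The DAGs $G_c$ are distinct. Each induces $H_c$ on the $Z$ nodes, gives $Z_h$ the base function $b_h$, and has exactly $k$ affine edges, none incident to a $Z$ node.*

When all $H_c$ are acyclic, (2) is an equality. In particular, any set of $m\ge2$ DAGs is realized with $\lceil\log_2m\rceil$ affine edges per representation. By (2), no smaller bound on that number is possible for any such set.

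The construction uses $k$ copies of a three-node *switch* $(S,W,T)$. One may remove $T$ and then $W$, or $S$ and then $W$, at the cost of one affine edge. Locally, the laws of the two possible survivors can be prescribed independently.

**Lemma 7 (Switch).** *Let $\rho=(10,3,3)/16$ on $\{-1,0,1\}$. For pairs of mass functions $(\xi,\zeta)$ near $(\rho,\rho)$, there are positive laws $\Gamma_{\xi,\zeta}$ of ternary $(S,W,T)$, analytic in $(\xi,\zeta)$, with $S\sim\xi$ and $T\sim\zeta$. They have the following properties, and the same properties with $S$ and $T$ exchanged.*

1. *The conditionals $W\mid S$ and $T\mid(S,W)$ have the form (1), with base functions independent of $(\xi,\zeta)$.*
2. *The canonical parameter of $T\mid(S,W)$ is affine in $S$.*
3. *At $(\rho,\rho)$, that parameter depends on $S$ and is neither affine nor even in $W$. The canonical parameter of $W\mid S$ is not affine.*

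To obtain Theorem 6, selector nodes choose a string $e$ and an edge $Z_i\to Z_j$ of $H_e$. One bit of $Z_i$ is passed to $Z_j$ through the $k$ switches, each of which masks it. The survivor of switch $l$ reveals the mask only if the removal choice $c_l$ equals $e_l$. Hence the choices $c$ expose exactly the edges of $H_c$. All $2^k$ graphs share the same switches, so the number of nodes is linear in $k$.

**Corollary 8 (No succinct description).** *For $d\ge7$, the number of distinct nonempty classes $\mathcal G(P)$ on $d$ ternary nodes lies between*

$$
3^{2^{\lfloor(d-3)/4\rfloor}}\quad\text{and}\quad 2^{d^22^d}.
$$

*An optimal encoding of these classes therefore uses $2^{\Theta(d)}$ bits in the worst case.*

By comparison, a partially directed graph or a partial order carries $O(d^2)$ bits. Appendices A and B contain the proofs for this section.

## 5 Complexity of DAG Recovery

We now take all supports finite. A *degree-$D$ test* reports exactly whether the cell probabilities of $P$ satisfy a chosen system of real polynomial equations of degree at most $D$. The system may be of any size. Conditional independence and zero OCS are degree-2 tests. Zero CCS, and each identity in Section 3, is a test of degree at most 4 on any marginal. When $a(G)=0$, the population procedure of Song et al. needs $O(d^2)$ such tests.

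Lemma 3 suggests guessing the directions of the affine edges in advance.

> **Algorithm 1 (Sink removal with a random orientation).**
>
> 1. Orient each pair of nodes by an independent fair coin, and call the result $\tau$. Set $R=V$.
> 2. Find a candidate $i$ in $R$ such that $\tau$ contains $j\to i$ for every $j\in L_R(i)$. If there is none, report failure.
> 3. Assign $i$ the parents $N_R(i)$ and remove it from $R$. Return to step 2 until $R$ is empty.

**Theorem 9 (Test complexity).** *Consider distributions with $\mathcal G(P)=\{G\}$ and $a(G)\le k$, where $k\ge1$.*

1. *Repeating Algorithm 1 recovers $G$ with probability at least $2/3$ using at most $2^{k+1}d^3$ tests of degree at most 4.*
2. *On $d=4k+3$ ternary nodes, any adaptive randomized procedure that uses at most $N$ degree-$D$ tests and recovers every such $G$ with probability at least $2/3$ has*
$$
N\ge \frac{2^k}{3D}.
$$
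*This holds even if it only has to orient one specified edge, promised to be present and nonlinear.*

In the hard instances, each of the $2^k$ ways of passing through the switches obeys the zero-CCS rule for $2k$ removals. Only one can be completed, and a test can examine at most $D$ of the possibilities. Appendix C gives the proof.

## 6 Conclusion

The nonlinearity assumption can be relaxed at a sharp worst-case price: each affine edge doubles both the permitted number of equivalent DAGs and, up to a polynomial factor, the number of tests. Polynomially many tests suffice for $k=O(\log d)$, while identifiability alone can leave $2^{\Omega(d)}$ tests necessary.

These are worst-case population results. Theorem 6 uses exact cancellations, large in-degrees, and weak effects that appear only conditionally on auxiliary nodes. Proposition 5 shows that global ambiguity also occurs with in-degree two and nonzero average effects. Theorem 9 counts exact yes-or-no tests; it does not bound methods that use numerical score values or samples.

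## Appendix A. Proofs for Sections 3 and 4.1

### A.1 Proof of Lemma 3

Write $N=N_R(i)$. Let $q(x_i\mid x_N)$ be the conditional density of the candidate, with canonical parameter $\eta$. Fix a causal order of $G$, and let $j$ be the last element of $N\cup\{i\}$. For every prefix $B$ of the order that contains $j$, integrating out $R\setminus B$ gives

$$
\prod_{m\in B}p_m=p_B=q(x_i\mid x_N)\,f_B(x_{B\setminus\{i\}}). \tag{3}
$$

Dividing (3) for consecutive prefixes shows that the factor of every node after $j$ is free of $x_i$. None of these nodes is a child of $i$.

If $j=i$, then $i$ is a sink. Its factor is then its conditional density given all other nodes, namely $q$, so its parent set is $N$.

If $j\ne i$, let $B$ end at $j$ and fix $z=x_{B\setminus\{i,j\}}$. Take the mixed difference of $\log p_B$ between values $x_i\ne x_i'$ and $x_j\ne x_j'$. On the left of (3), only $p_j$ involves $x_j$. On the right, only $q$ involves $x_i$. Dividing by $(x_i-x_i')(x_j-x_j')$ gives

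$$
\frac{\eta_j(x_i,z)-\eta_j(x_i',z)}{x_i-x_i'}=\frac{\eta(x_j,z)-\eta(x_j',z)}{x_j-x_j'}.
$$

Both sides therefore equal a function $\theta(z)$. Since $j\in N$, we have $\theta\not\equiv0$. Thus $j\in L_R(i)$, and $i\to j$ is an affine edge of $G$. ∎

### A.2 Proof of Theorem 4

We induct on $d$; the case $d=1$ is vacuous. A sink $i$ of $G'$ is a candidate, with $N_V(i)=\mathrm{Pa}_{G'}(i)$. Apply Lemma 3 to $G$. Its second alternative gives the required pair. Under the first, $i$ is a sink with the same parents in both DAGs. Deleting it leaves distinct representations of $P_{V\setminus\{i\}}$, and induction applies.

Now orient all pairs by independent fair coins. The orientation contains all affine edges of $G$ with probability $2^{-a(G)}$. By the first part, these events are disjoint for distinct representations. This proves (2). ∎

### A.3 Proof of Proposition 5

We use the standard tilting of a branching process. Put $\phi_n(s)=e^{-s}$ and $\phi_{i-1}=\exp(\phi_i-1)$. Then

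$$
\mathrm{Poi}(y_i;1+y_{i-1})\,\phi_i^{y_i}=\mathrm{Poi}(y_i;(1+y_{i-1})\phi_i)\,\phi_{i-1}^{1+y_{i-1}}.
$$

Applying this for $i=n,\dots,1$, with $g_n=\prod_{i=0}^{n-1}\phi_i\in(0,1]$, gives

$$
p(x,y)\propto g_n(x_n)\prod_i\mathrm{Poi}(x_i;1+x_{i-1})\prod_i\mathrm{Poi}\bigl(y_i;(1+y_{i-1})\phi_i(x_n)\bigr).
$$

Define $g_{i-1}(u)=\sum_x\mathrm{Poi}(x;1+u)g_i(x)$. Then $X$ is a Markov chain whose $i$th factor has base function $g_i(x)/x!$ and canonical parameter $\log(1+x_{i-1})$. The factor of $Y_i$ is Poisson, with canonical parameter $\log(1+y_{i-1})+\log\phi_i(x_n)$. All log-partition functions are finite on $\mathbb R$.

For $i<n$, the function $\log\phi_i=\phi_{i+1}-1$ is bounded and nonconstant on $\mathbb N_0$, so it is not affine. Thus $X_n\to Y_n$ is the only affine edge of this representation $G$. Under $\mathrm{do}(X_n=s)$, we have $\mathbb EY_i=\phi_i(s)(1+\mathbb EY_{i-1})$, which strictly decreases in $s$ by induction. Symmetry gives $G'$, and (2) excludes any further representation. ∎

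## Appendix B. Proofs for Section 4.2

For a function on $\{-1,0,1\}$, write $\Delta^2f=f(1)-2f(0)+f(-1)$. A ternary conditional has the form (1) exactly when its curvature $\Delta^2\log p(\cdot\mid z)$ is constant in $z$. We normalize its canonical parameter as $\frac12\log\{p(1\mid z)/p(-1\mid z)\}$. The curvature then determines the base function up to scale.

### B.1 Proof of Lemma 7

**Step 1: A parametric family.** Index rows by $s$ and columns by $w$, both in the order $-1,0,1$, and set

$$
M=\frac1{432}\begin{pmatrix}120&120&30\\9&36&36\\1&16&64\end{pmatrix}.
$$

All four adjacent cross ratios equal 4, so $\log M(s,w)=f(s)+g(w)+sw\log4$ for some $f,g$. The row sums are $\rho$. The column sums $\omega=(130,172,130)/432$ are symmetric. With $\theta_0=-1$, consider

$$
\gamma(s,w,t)=\frac{M(s,w)M(t,-w)}{\omega(w)}\exp\{\lambda_w+\alpha_ws+\beta_wt+\delta\theta_wst\}.
$$

For all parameter values, the curvatures in $s$ and in $t$ equal $\Delta^2f$, and property 2 holds. Put $K_w(u)=\log\sum_sM(s,w)e^{us}/\omega(w)$. Writing $+$ for a summed coordinate,

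$$
\begin{aligned}
\log\gamma(s,w,+)&=\log M(s,w)+\lambda_w+\alpha_ws+K_{-w}(\beta_w+\delta\theta_ws),\\
\log\gamma(+,w,t)&=\log M(t,-w)+\lambda_w+\beta_wt+K_w(\alpha_w+\delta\theta_wt).
\end{aligned}\tag{4}
$$

Let $F_1(s)=\Delta_w^2\log\gamma(s,w,+)-\Delta^2g$ and $F_2(t)=\Delta_w^2\log\gamma(+,w,t)-\Delta^2g$. Property 1 holds if $F_1\equiv F_2\equiv0$. We therefore impose eleven equations on the eleven unknowns $(\lambda,\alpha,\beta,\theta_{-1},\theta_1)$:

- **(A)** $F_m(0)=0$ and $F_m(1)=F_m(-1)$ for $m=1,2$; $\gamma(s,+,+)=\xi(s)$ for all $s$; and $\gamma(+,+,t)=\zeta(t)$ for $t=\pm1$.
- **(B)** $\delta^{-2}\Delta^2F_m=0$ for $m=1,2$.

The omitted marginal equation follows from the total mass. Since

$$
\Delta_s^2K(\beta+\delta\theta s)=\delta^2\theta^2K''(\beta)+O(\delta^4),
$$

the equations (B) extend analytically to $\delta=0$.

**Step 2: A solution at $\delta=0$.** For $\xi=\zeta=\rho$, the choice $\lambda=\alpha=\beta=0$ solves (A). With $\kappa_w=K_w''(0)$, equations (B) become

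$$
\theta_{-1}^2\kappa_1+\theta_1^2\kappa_{-1}=2\kappa_0,\qquad
\theta_{-1}^2\kappa_{-1}+\theta_1^2\kappa_1=2\kappa_0.
$$

They are solved by $\theta_{\pm1}=\theta_*:=\{2\kappa_0/(\kappa_{-1}+\kappa_1)\}^{1/2}$. The variances are $\kappa_{-1}=1569/130^2$ and $\kappa_1=11064/130^2$. They differ, so the Jacobian of (B) in $\theta_{\pm1}$ is invertible.

**Step 3: The Jacobian of (A).** At $\delta=0$, equations (A) do not involve $\theta$. The full Jacobian is thus block triangular, and it remains to treat the $9\times9$ block of (A). Let $(\dot\lambda,\dot\alpha,\dot\beta)$ lie in its kernel. By (4), the induced change in $\log\gamma(s,w,+)$ is

$$
h(s,w)=\dot\lambda_w+K_{-w}'(0)\dot\beta_w+\dot\alpha_ws.
$$

The two linearized equations for $F_1$ make its intercept and slope affine in $w$. Hence $h=h_0+h_1s+(h_2+h_3s)w$. The row sums are unchanged, so

$$
h_0+h_1s+(h_2+h_3s)\bar w_s=0,\qquad
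(\bar w_{-1},\bar w_0,\bar w_1)=(-\tfrac13,\tfrac13,\tfrac79),
$$

where $\bar w_s$ is the mean of $w$ in row $s$ of $M$. Applying $\Delta_s^2$ gives $(-2h_2+10h_3)/9=0$. Therefore $h(s,w)=h_3(5+s)(w-\bar w_s)$, and the marginal of $W$ changes by

$$
\Bigl(\sum_sM(s,w)h(s,w)\Bigr)_w=\frac{h_3}{324}(-293,\,19,\,274).
$$

The same computation for $(T,-W)$ expresses this change as $\tilde h_3(274,19,-293)/324$ for some $\tilde h_3$. The two vectors are linearly independent, so $h_3=\tilde h_3=0$. It follows that $\dot\alpha=\dot\beta=0$, and then $\dot\lambda=0$.

**Step 4: Nondegeneracy.** The analytic implicit function theorem gives a solution analytic in $(\xi,\zeta,\delta)$ near $(\rho,\rho,0)$. Take $\xi=\zeta=\rho$ and let $\delta\downarrow0$. By (4), the canonical parameter of $W\mid S$ has second difference

$$
\tfrac12\delta^2\theta_*^2(\kappa_{-1}-\kappa_1)+o(\delta^2)\ne0.
$$

Up to a constant, the canonical parameter of $T\mid(S,W)$ is $-w\log4+\beta_w+\delta\theta_ws$. Its slope in $s$ has signs $(+,-,+)$ as $w$ varies, so it depends on $s$ and is not affine in $w$. It is not even in $w$, because $\beta\to0$. The second line of (4) and the parameter $w\log4+\alpha_w+\delta\theta_wt$ give the exchanged statements. Fix a small $\delta>0$ and let $\Gamma_{\xi,\zeta}$ be the resulting $\gamma$. ∎

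### B.2 Proof of Theorem 6

We repeatedly use the following fact.

> $(\star)$ A function on at least three consecutive integers that takes at most two values is either constant or not affine.

Let $\chi(x)$ be the indicator that a coordinate is at its smallest value.

**Step 1: The distribution.** The additional nodes are $k$ triples $(S_l,W_l,T_l)$ and $r=k+\lceil\log_2(n(n-1))\rceil$ selectors $Q_1,\dots,Q_r$. A *mode* is a triple $(e,i,j)$ with $e\in\{0,1\}^k$ and distinct $i,j\in[n]$. Fix a surjection from $\{0,1\}^r$ onto the modes. Applied to $(\chi(Q_m))_m$, it assigns a mode to every state. Choose small numbers $\varepsilon_{eij}$ that are nonzero exactly when $Z_i\to Z_j$ belongs to $H_e$.

Fix selector values with mode $(e,i,j)$, and fix $z_h$ for all $h\ne j$. Let $y_l$ consist of $z_j$ and the triples $l,\dots,k$. For $v\in\{0,1\}$, we define mass functions $q_l(y_l\mid v)$ backward, starting from

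$$
q_{k+1}(z_j\mid v)\propto b_j(z_j)\exp(\varepsilon_{eij}vz_j).
$$

Given $q_{l+1}$, write $y=y_{l+1}$ and set

$$
\bar q(y)=\tfrac{13}{16}q_{l+1}(y\mid0)+\tfrac3{16}q_{l+1}(y\mid1),\qquad
\xi_v(u)=\frac{\rho(u)\,q_{l+1}(y\mid\mathbf 1\{u=v\})}{\bar q(y)}.
$$

Because $\rho(0)=\rho(1)=3/16$, both $\xi_0$ and $\xi_1$ sum to one for every $y$. Let $\sigma_l=\prod(-1)^{\chi(x)}$, where the product runs over all $Z$ nodes and all nodes of triples $l+1,\dots,k$. Define

$$
q_l(s,w,t,y\mid v)=\bar q(y)\times
\begin{cases}
\Gamma_{\xi_v,\xi_0}(s,\sigma_lw,t),&e_l=0,\\
\Gamma_{\xi_0,\xi_v}(s,\sigma_lw,t),&e_l=1.
\end{cases}\tag{5}
$$

Finally, put

$$
p_\varepsilon=3^{-r}\prod_{h\ne j}b_h(z_h)\;q_1(y_1\mid\chi(z_i)).
$$

At $\varepsilon=0$, backward induction shows that every $q_l$ is free of $v$ and every $\xi_v$ equals $\rho$. Hence $p_\varepsilon$ is a well-defined positive mass function, analytic in $\varepsilon$, on some cube $\|\varepsilon\|_\infty<\varepsilon_0$. Each cell probability depends on at most one coordinate of $\varepsilon$.

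**Step 2: Marginals along a removal sequence.** Fix $c\in\{0,1\}^k$. Let $(U_l,\bar U_l)=(S_l,T_l)$ if $c_l=0$, and $(T_l,S_l)$ otherwise. In mode $(e,i,j)$, define

$$
v_1=\chi(z_i),\qquad
v_{l+1}=\begin{cases}\mathbf 1\{u_l=v_l\},&c_l=e_l,\\ \mathbf 1\{u_l=0\},&c_l\ne e_l.\end{cases}
$$

Let $R_l$ be the set remaining after removing $\bar U_m,W_m$ for all $m<l$. By the marginal property of $\Gamma$, summing $q_l(y_l\mid v_l)$ over $(\bar u_l,w_l)$ gives $\rho(u_l)q_{l+1}(y_{l+1}\mid v_{l+1})$. By induction,

$$
p_{R_l}=3^{-r}\prod_{h\ne j}b_h(z_h)\prod_{m<l}\rho(u_m)\;q_l(y_l\mid v_l). \tag{6}
$$

In particular,

$$
p_{R_{k+1}}=3^{-r}\prod_l\rho(u_l)\prod_hb_h(z_h)e^{z_h\eta_h-A_h(\eta_h)},
\qquad \eta_h=\varepsilon_{eij}v_{k+1}\mathbf 1\{h=j\}. \tag{7}
$$

If $e\ne c$, then $v_{k+1}$ is free of $z$. If $e=c$ and $u=(1,\dots,1)$, then $v_{k+1}=\chi(z_i)$. Thus $\eta_h$ depends on $z_g$ exactly when $Z_g\to Z_h$ belongs to $H_c$. As any one argument varies, $\eta_h$ takes at most two values. By $(\star)$, it is nonlinear in every argument on which it depends.

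**Step 3: Each switch contributes one affine edge.** By (5) and (6), the conditional law of triple $l$ given the rest of $R_l$ is a switch law, possibly with $W_l$ reflected. Reflection preserves curvature. By property 1 of Lemma 7, $\bar U_l$ is a candidate in $R_l$ and $W_l$ is a candidate in $R_l\setminus\{\bar U_l\}$. We claim that, after shrinking $\varepsilon_0$,

$$
L_{R_l}(\bar U_l)=\{U_l\},\qquad L_{R_l\setminus\{\bar U_l\}}(W_l)=\emptyset. \tag{8}
$$

At $\varepsilon=0$, their canonical parameters are $\bar\eta(u_l,\sigma_lw_l)$ and $\sigma_l\eta(u_l)$, where $\bar\eta$ and $\eta$ are the corresponding parameters of $\Gamma_{\rho,\rho}$. There are three kinds of argument.

- *Selectors and earlier survivors.* For every $\varepsilon$, a selector enters only through $\chi$, and $U_m$ with $m<l$ enters only through $v_{m+1}$. By $(\star)$, each such dependence is absent or nonlinear.
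- *The $Z$ nodes and later triples.* At $\varepsilon=0$, each enters only through $\sigma_l$, and can change its sign. By property 3, $\bar\eta$ is not even in $w$ and $\eta\not\equiv0$. So both parameters depend on this node, nonlinearly by $(\star)$.
- *The same triple.* At $\varepsilon=0$, property 3 makes $U_l\to W_l$ and $W_l\to\bar U_l$ nonlinear and $U_l\to\bar U_l$ present. The last dependence is affine for every $\varepsilon$, by property 2.

The statements checked at $\varepsilon=0$ assert that finitely many first or second differences are nonzero. They persist on a smaller cube, simultaneously for all $c$ and $l$. This proves (8).

If $H_c$ is acyclic, (7) is a representation with sources $Q,U$ and no affine edge. Append $W_k,\bar U_k,\dots,W_1,\bar U_1$ with their candidate conditionals. This gives a representation $G_c$ of $P_\varepsilon$ that induces $H_c$. Its affine edges are exactly $U_l\to\bar U_l$ for $l\in[k]$, and their directions determine $c$.

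**Step 4: There are no other representations.** Let $G\in\mathcal G(P_\varepsilon)$. Set $c_l=1$ if $T_l\to S_l$ is an edge of $G$, and $c_l=0$ otherwise. Then $\bar U_l\to U_l$ is never an edge of $G$. By (8) and Lemma 3, the nodes $\bar U_1,W_1,\dots,\bar U_k,W_k$ are successive sinks of $G$, with the parent sets of Step 3.

Next remove successive sinks of $H_c$. By (7), each is a candidate with empty set $L$, so it is a sink of the remaining part of $G$, with the parents given by (7). Its removal deletes its factor from (7). If $H_c$ is acyclic, only the independent nodes $Q,U$ remain, and Lemma 3 shows that there are no edges among them. Thus $G=G_c$.

If $H_c$ has a cycle, the process stops at a nonempty set of $Z$ nodes, each with an $H_c$-child in that set. Let $R$ be the whole remaining set, and let $Z_g\to Z_h$ be a remaining edge of $H_c$. In mode $(c,g,h)$,

$$
\mathcal D_{Z_h}\log p_R=\mathcal D_{Z_h}\log b_h+\varepsilon_{cgh}v_{k+1}.
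$$

At $u=(1,\dots,1)$, this takes exactly two values as $z_g$ varies. It also takes exactly two values as any one $u_l$ varies with the others equal to 1. By $(\star)$, no remaining $Z$ node and no $U_l$ is a candidate. The density is the same at values 0 and 1 of any selector, so a selector that is a candidate has a constant canonical parameter.

Hence no sink of $G$ restricted to $R$ has a parent, and this DAG has no edges. But the last display shows that $p_R$ is not a product, a contradiction. ∎

### B.3 Proof of Corollary 8

Take $n=2$ and $k=\lfloor(d-3)/4\rfloor$, so that Theorem 6 uses $4k+3$ ternary nodes. Each $H_c$ can be any of three DAGs. The class determines the whole list $(H_c)$, because the edges between $S_l$ and $T_l$ determine $c$. This gives $3^{2^k}$ classes. Add independent nodes to reach $d$; by Lemma 3, they are isolated in every representation.

Conversely, the representations are exactly the DAGs obtained by removing candidates until no node remains, assigning parents $N_R(i)$. So $\mathcal G(P)$ is determined by the candidate status and the set $N_R(i)$ for each pair $(i,R)$. These take at most $d^22^d$ bits. ∎

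## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 9

**(I) Upper bound.** Every completed run factorizes $p$ into conditionals of the form (1), so it returns a representation. Suppose that $\tau$ contains the affine edges of $G$, which has probability at least $2^{-k}$. Then every sink of $G$ is eligible in step 2. Conversely, the second alternative of Lemma 3 is impossible for an eligible node, since $\tau$ would contain both $i\to j$ and $j\to i$. Every eligible node is therefore a sink and receives its true parents. By induction, the run returns $G$.

Each round uses at most three tests per ordered pair in $R$. A run thus uses at most $3\sum_{m\le d}m(m-1)\le d^3$ tests. The probability that $2^{k+1}$ independent runs all fail is at most $e^{-2}<1/3$.

**(II) Lower bound.** Use $P_\varepsilon$ from Appendix B.2 with $n=2$ and ternary $Z_1,Z_2$. There are $2^{k+1}$ modes. Draw a mode $\mu=(c,i,j)$ uniformly and set $\varepsilon_\mu=0$. Draw the other coordinates independently and uniformly from $(0,\varepsilon_0)$.

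Then $H_c$ is the single edge $Z_j\to Z_i$, and every other $H_e$ is a two-cycle. By Appendix B.2, $\mathcal G(P_\varepsilon)=\{G_c\}$ and $a(G_c)=k$. The edge between $Z_1$ and $Z_2$ is nonlinear, and its direction is uniform.

Call a test *null* if its equations hold at $P_\varepsilon$ throughout the cube $\|\varepsilon\|_\infty<\varepsilon_0$. For any other test, fix one of its polynomials $f$ such that $\Phi(\varepsilon)=f(p_\varepsilon)\not\equiv0$. Each cell probability depends on at most one coordinate of $\varepsilon$. Hence $\Phi$ is a finite sum of analytic functions, each depending on at most $D$ coordinates. Its Taylor series at zero is nonzero, and each of its monomials involves at most $D$ coordinates. Fix a monomial with nonzero coefficient and *mark* the modes in it.

If $\mu$ is unmarked, this monomial survives the restriction $\varepsilon_\mu=0$. The restriction of $\Phi$ is then a nonzero analytic function, whose zero set has Lebesgue measure zero. So, given $\mu$, the test almost surely answers no.

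Now fix a deterministic procedure with at most $N$ tests. Follow the path of its decision tree that answers yes to null tests and no to all others. The tests on this path mark at most $DN$ modes. For every other $\mu$, the procedure almost surely follows this path and returns one fixed direction, which is correct for half of all modes. Its success probability is therefore at most

$$
\frac12+\frac{DN}{2^{k+1}}.
$$

Averaging over the random seed gives the same bound for randomized procedures. Success probability $2/3$ on every instance thus requires $N\ge2^k/(3D)$. ∎
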